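\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[The vertical gradient flow]{An elementary proof of almost global
convergence of the vertical gradient flow for the Gaussian Monge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A23, 37C10, 49Q22}
\keywords{Gradient flows, Polar decomposition, Optimal transport.}

\begin{document}

\begin{abstract}
A theorem of Jansson and Modin asserts that the vertical gradient flow for the
Gaussian Monge problem exists globally and carries every matrix of positive
determinant to its positive definite polar factor. The second assertion is
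false in every dimension $n\geq 2$. We give a short, self-contained proof of
the corrected theorem. Every solution is global and converges exponentially to
a symmetric matrix. For initial data of positive determinant, the limit is the
polar factor outside a closed set that has measure zero in every fiber. The
proof needs only the spectral theorem, basic facts on ordinary differential
equations, and Fubini's theorem.
\end{abstract}

\maketitle

\section{Introduction}

Several factorizations of linear algebra can be read off from the long-time
behavior of a differential equation for matrices. For the polar decomposition,
optimal transport supplies such an equation: the \emph{vertical gradient flow}
of \citet{Mo2017}, which lowers the cost of a linear transport map between two
fixed Gaussian distributions. The main theorem of \citet[Theorem~2]{JaMo2024}
states that, for every initial matrix $A$ in the identity component of $\GL(n)$,
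this flow exists globally and tends to the positive definite polar factor
of~$A$.

That statement cannot be proved as it stands, because it is false: for $n=2$
the matrix $A=-I$ is an equilibrium, while its polar factor is $I$. In this
paper we prove all of it that is true. Global existence and convergence hold
for every $A$. On the identity component, the limit is the polar factor outside
a closed null set, which we characterize by a sharp energy threshold. We also
obtain the exponential rate observed numerically in \cite{JaMo2024}.

The closest earlier results concern bi-invariant metrics on the orthogonal
group, which in our setting arise when the target covariance is a multiple of
the identity. \citet{DyVe1997} describe the critical points of linear functions
on the group, integrate the gradient flow explicitly, and note that it yields
the polar decomposition for almost all initial data. \citet*{ScEbAl2013} prove
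almost global convergence for the trace on $\operatorname{SO}(n)$. They verify
the Morse--Bott property, and then invoke a convergence theorem for Morse--Bott
flows and the stable manifold theory of normally hyperbolic equilibria. We
replace this machinery with two short lemmas, proved in full, which work for
all covariances.

The principles behind the lemmas are known. Deducing convergence from a
gradient inequality goes back to \citet{Lo1963} and \citet{Po1963}. A local
form of the inequality we need was proved, for all Stiefel manifolds and by a
much longer argument, by \citet*[Theorem~3]{WaLiSo2021}. Our treatment of
saddle points is the classical invariant cone argument
\citep[Section~6.2]{KaHa1995}, written with an indefinite quadratic form in the
manner of Lyapunov and Chetaev. It is followed by the usual covering argument,
as in \citet{Lee2017}.

\section{The Gaussian Monge problem}

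We first fix notation, following \cite{JaMo2024,Mo2017}, and then bring the
problem to a normal form. Write $\operatorname{P}(n)$ for the symmetric positive
definite $n\times n$ matrices and $\GL^+(n)$ for the identity component of
$\GL(n)$, that is, the real matrices of positive determinant. Fix
$\Sigma_0\in\operatorname{P}(n)$. A matrix $B\in\GL(n)$ sends the centered
Gaussian with covariance $\Sigma_0$ to the one with covariance
$\pi(B)=B\Sigma_0B^T$, at the cost
\[
  J(B)=\mathcal G(B-I,B-I),\qquad\text{where}\quad
  \mathcal G(U,V)=\Tr(\Sigma_0U^TV).
\]

\begin{problem}[Gaussian Monge problem]\label{pr:monge}
Given $\Sigma_1\in\operatorname{P}(n)$, minimize $J$ over the fiber
$\pi^{-1}(\Sigma_1)$ of the submersion $\pi\colon\GL(n)\to\operatorname{P}(n)$.
\end{problem}

The solution is the unique matrix $P\in\operatorname{P}(n)$ in the fiber
\citep{Br1991}; we recover this fact below. Each $A$ in the fiber therefore has
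a unique \emph{polar decomposition} $A=PQ$ with
$Q\in\operatorname{O}(n,\Sigma_0)=\pi^{-1}(\Sigma_0)$. We call $P$ the polar
factor of $A$.

\subsection{The geometry of a fiber}\label{sec:fiber}
Let $d_1^2\leq\dots\leq d_n^2$, with $d_i>0$, be the eigenvalues of
$\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}$, and put $D=\diag(d_1,\dots,d_n)$.
Multiplying $\Sigma_0^{1/2}$ on the left by a suitable orthogonal matrix gives
a matrix $W$ with $W^TW=\Sigma_0$ and $W\Sigma_1W^T=D^2$. In the variable
$Y=WBW^T$, the fiber and the cost become
\begin{equation}\label{eq:normal}
  M=\{Y: YY^T=D^2\}=D\operatorname{O}(n),\qquad
  J=\Tr(\Sigma_0+\Sigma_1)-2\Tr Y.
\end{equation}
In particular, the fiber is compact. The substitution preserves symmetry,
positive definiteness and the sign of the determinant. The only symmetric
positive definite element of $M$ is the positive square root $D$ of $D^2$. It
is also the only minimizer of $J$, since row $i$ of any $Y\in M$ has length
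$d_i$. Thus $P$ corresponds to $D$.

\section{Vertical gradient flow}

The vertical gradient flow is
\begin{equation}\label{eq:flow}
  \dot B=-\operatorname{Proj}_{\operatorname{Ver}}\nabla_{\mathcal G}J(B),
  \qquad B(0)=A,
\end{equation}
where $\operatorname{Proj}_{\operatorname{Ver}}$ is the $\mathcal G$-orthogonal
projection onto the tangent space of the fiber through $B$. The right-hand side
is a smooth vector field on $\GL(n)$. On each fiber it is minus the gradient of
the restriction of $J$, in the induced metric. The corrected theorem reads as
follows, with $\Sigma_1=\pi(A)$.

\begin{theorem}\label{th:main}
The flow \eqref{eq:flow} satisfies the following.
\begin{enumerate}
\item For every $A\in\GL(n)$, the solution exists for all $t\in\mathbb R$.
\item For every $A\in\GL(n)$, the solution converges exponentially fast, as
$t\to\infty$, to a symmetric matrix in the fiber of $A$.
\item For $A\in\GL^+(n)$, the limit is the polar factor $P$ of $A$, except on a
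closed set $Z$ that has measure zero in $\GL^+(n)$ and in every fiber.
\item For $n\geq2$ and $A\in\GL^+(n)$, the limit is $P$ if and only if
\begin{equation}\label{eq:threshold}
  J(B(t))<J(P)+4(d_1+d_2)\quad\text{for some }t\geq0.
\end{equation}
Every fiber contains an $A\in\GL^+(n)$ for which this fails.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the flow}
Transport the metric and the cost to $M$ by the linear substitution of
Section~\ref{sec:fiber}, so that the flow reads $\dot Y=-\nabla J(Y)$. We never
compute this gradient. All we use about the transported norm $|\cdot|$ is that
it is equivalent to the Frobenius norm $\|\cdot\|_F$.

Let $\Lambda$ be the finite set of values of $J$ at the matrices
$\diag(\pm d_1,\dots,\pm d_n)$. One computation gives both the equilibria and a
gradient inequality.

\begin{lemma}\label{le:gradient}
There is a constant $C>0$ such that
\begin{equation}\label{eq:gradient}
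  \dist(J(Y),\Lambda)\leq C\,|\nabla J(Y)|^2\qquad\text{for all }Y\in M.
\end{equation}
The equilibria are exactly the symmetric matrices in $M$. Each has the form
$R\diag(\pm d_1,\dots,\pm d_n)R^T$, where $R$ is orthogonal and commutes
with~$D$.
\end{lemma}

\begin{proof}
Put $K=Y-Y^T$ and $\kappa=\|K\|_F$. All implied constants below are uniform
on $M$. The tangent vectors at $Y$ are $YX$ with $X$ skew-symmetric, and
\[
  \mathrm dJ(YX)=-2\Tr(YX)=\Tr(K^TX).
\]
So $Y$ is an equilibrium exactly when $K=0$. Taking $X=K$ gives
$\kappa^2\leq|\nabla J(Y)|\,|YK|$, whence $\kappa=O(|\nabla J(Y)|)$. For
\eqref{eq:gradient} it thus suffices to show that
$\dist(J(Y),\Lambda)=O(\kappa^2)$.

Conjugation by an orthogonal matrix commuting with $D$ preserves $M$, $J$ and
$\kappa$. By the spectral theorem, applied in each eigenspace of $D$, we may
therefore assume that $y_{ij}+y_{ji}=0$ whenever $i\neq j$ and $d_i=d_j$. These
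entries satisfy $y_{ij}=K_{ij}/2$. If instead $d_i\neq d_j$, note that
$(d_j^2-d_i^2)y_{ij}$ is an entry of
\[
  YD^2-D^2Y=Y(YY^T-Y^TY)=Y(KY-YK)=O(\kappa).
\]
Hence all off-diagonal entries of $Y$ are $O(\kappa)$. As row $i$ has length
$d_i$,
\[
  0\leq d_i-|y_{ii}|\leq\frac{d_i^2-y_{ii}^2}{d_i}
  =\frac1{d_i}\sum_{j\neq i}y_{ij}^2=O(\kappa^2).
\]
So $\Tr Y=\sum_i\pm d_i+O(\kappa^2)$, as required. When $\kappa=0$, the same
estimates say that the conjugated matrix is $\diag(\pm d_1,\dots,\pm d_n)$.
\end{proof}

The second lemma shows that few solutions can remain near a saddle point. The
saddle need not be isolated.

\begin{lemma}\label{le:saddle}
Let $E\in M$ be an equilibrium at which the Hessian of $J$ has a negative
eigenvalue. Then $E$ has a neighborhood $U$ such that the set $N$ of points
whose forward orbit stays in $U$ has measure zero in $M$.
\end{lemma}

\begin{proof}
Take coordinates centered at $E$ and orthonormal at $E$, with Euclidean norm
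$\|\cdot\|$, and write the flow as $\dot x=v(x)$. Then $L=v'(0)$ is minus the
Hessian, so it is symmetric and has an eigenvector $e$ with eigenvalue
$\lambda>0$. Choose $\mu\in(0,\lambda)$ such that $S=L-\mu I$ is invertible.
Let $U$ be a closed ball about $0$ on which $\|v'-L\|\leq1/\|S^{-1}\|$.

Let $w$ be the difference of two solutions that stay in $U$ for $t\geq0$. By
the mean value inequality, $\dot w=\mu w+Sw+r$ with $\|r\|\leq\|Sw\|$. Hence
$q=w^TSw$ satisfies
\[
  \dot q=2\mu q+2(Sw)^T(Sw+r)\geq2\mu q .
\]
Since $q$ is bounded, $q(0)\leq0$. But $e^TSe>0$, so $w(0)$ is not a nonzero
multiple of $e$. Thus each line parallel to $e$ meets the closed set $N$ at
most once, and $N$ is null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) A smooth vector field on the compact manifold $M$ has a global flow
$\phi_t$.

(2) Along a solution, $J(Y(t))$ decreases to a limit $\ell$. Put
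$u(t)=J(Y(t))-\ell$, so that $\dot u=-|\nabla J(Y)|^2=-|\dot Y|^2$. The points
of $\Lambda$ in $(-\infty,\ell]$ are at distance at least $u(t)$ from
$J(Y(t))$. For large $t$ the same holds for the finitely many other points,
because $u(t)\to0$. So \eqref{eq:gradient} gives $u\leq-C\dot u$ for large $t$,
and $u$ decays exponentially. By the Cauchy--Schwarz inequality,
\[
  \int_t^{t+1}|\dot Y(s)|\,\mathrm ds\leq\sqrt{u(t)} .
\]
Summing over $t,t+1,t+2,\dots$ shows that $Y(t)$ converges exponentially. The
limit of a solution is an equilibrium, hence symmetric.

For the remaining parts, let $\det A>0$ and $n\geq2$; if $n=1$, then $A=P$.
The limit also has positive determinant. Call an equilibrium $E$ \emph{bad} if
$\det E>0$ and $E\neq D$. By Lemma~\ref{le:gradient}, a bad equilibrium is
$E=R\Delta R^T$, where $\Delta=\diag(\pm d_1,\dots,\pm d_n)$ has at least two
negative entries, say in positions $i$ and $j$.

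(4) By \eqref{eq:normal}, every bad equilibrium has
$J(E)\geq J(D)+4(d_1+d_2)$. Since $J$ decreases to its value at the limit, the
limit is $D$ exactly when \eqref{eq:threshold} holds. The equilibrium
$\diag(-d_1,-d_2,d_3,\dots,d_n)$ is bad, and lies exactly at the threshold.

(3) Let $G(s)$ be the rotation by the angle $s$ in the $(i,j)$-plane. The curve
$\gamma(s)=R\Delta G(s)R^T$ lies in $M$, starts at $E$, and has
\[
  J(\gamma(s))=J(E)-2(d_i+d_j)(1-\cos s).
\]
So Lemma~\ref{le:saddle} applies at every bad equilibrium. Choose countably
many of the resulting neighborhoods $U_k$ whose interiors cover the bad
equilibria, and let $N_k$ be the associated null sets. A solution with a bad
limit eventually stays in one $U_k$, so it starts in
$\bigcup_{k,m\in\mathbb N}\phi_{-m}(N_k)$. This set is null, since each
$\phi_{-m}$ is a diffeomorphism. Hence the set $Z$ of initial data with a bad
limit is null in every fiber.

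Finally, $Z$ is closed, because for fixed $t$ both sides of
\eqref{eq:threshold} are continuous in $A$. Fubini's theorem, in the
coordinates $(P,Q)\mapsto PQ$, then shows that $Z$ is null in $\GL^+(n)$.
\end{proof}

\section{Two counterexamples}

The following examples, both with $\Sigma_0=I$, can be checked independently of
the proof above.

First let $n=2$ and $A=-I$. The fiber is $\operatorname{O}(2)$ and $P=I$. The
gradient $\nabla_{\mathcal G}J(A)=-4I$ is orthogonal to the tangent space of
the fiber at $A$, which consists of the skew-symmetric matrices. Hence
$B(t)=-I$ for all $t$, contrary to \cite[Theorem~2]{JaMo2024}. The proof given
there ends by inferring, from uniqueness of the polar decomposition, that a
fiber contains only one symmetric matrix. Uniqueness holds only among the
positive definite ones, and each fiber contains at least $2^n$ symmetric
matrices.

For $n=2$ the only exceptions are of this kind. Indeed, for any covariances,
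$J(DG(s))=J(D)+2(d_1+d_2)(1-\cos s)$, so \eqref{eq:threshold} holds at $t=0$
unless $A=-P$. Thus $Z$ consists of the symmetric negative definite matrices.

In higher dimensions it is not enough to exclude symmetric initial data. Take
\[
  A=\begin{pmatrix}-1&0&0\\0&0&2\\0&1&0\end{pmatrix},\qquad
  \det A=2,\qquad P=\diag(1,2,1).
\]
Conjugation by $\diag(-1,1,1)$ preserves the fiber, the metric and $J$, and it
fixes $A$. It therefore fixes $B(t)$, which stays block diagonal. The
constraint $BB^T=P^2$ and continuity then force $b_{11}(t)=-1$ for all $t$, so
the limit is not $P$.

\section{Conclusion and outlook}

The vertical gradient flow finds the polar factor, at an exponential rate, from
an open set of full measure in $\GL^+(n)$, and for $n\geq2$ not from all of
$\GL^+(n)$. The proof uses no formula for the vector field. It thereby
dispenses with the Sylvester equation, the separation bounds, the existence
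theorem on Lie groups and Barbalat's lemma used in \cite{JaMo2024}. It needs
neither critical submanifolds nor stable manifolds, and it applies unchanged to
any smooth Riemannian metric on a fiber.

\citet{JaMo2024} propose a corresponding study for diffeomorphisms. Our
argument rests on compactness of the fibers, which is lost in that setting. The
counterexamples persist, however: formally, every diffeomorphism that is a
gradient is an equilibrium, whether or not its potential is convex. A
convergence theorem there will also have to restrict the initial data.

\end{document}
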